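# Circular Cone Monotonicity and the Vector Orders Preserved by Circular Cone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A real function $f$ on an open interval induces a vector-valued function $f^{\mathcal L_\theta}$ through the circular cone $\mathcal L_\theta\subset\mathbb R^n$. For differentiable $f$, Zhou and Chen gave a sufficient condition for $f^{\mathcal L_\theta}$ to preserve the order of $\mathcal L_\theta$. They left open a characterization and the nonsmooth case. Assuming no regularity of $f$, we characterize when $f^{\mathcal L_\theta}$ preserves the order of an arbitrary nonzero pointed closed convex cone. For $n\ge3$, it follows that the condition of Zhou and Chen is necessary and that differentiability is automatic. Also for $n\ge3$, the function $f^{\mathcal L_\theta}$ preserves one of these orders if and only if it preserves that of the second-order cone. In that case $f'$ is locally Hölder continuous with exponent $\min\{\tan^2\theta,\cot^2\theta\}$, and this exponent is sharp.

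**Keywords** Circular cone · Cone monotonicity · Cross-positive matrix · Hölder continuity

**Mathematics Subject Classification** 26A48 · 15B48 · 26A16 · 47H07

## 1 Introduction

Let $n\ge2$ and $\theta\in(0,90^\circ)$. The circular cone with half-aperture $\theta$ is
$$\mathcal L_\theta:=\{x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\tan\theta\}.$$
Its dual is $\mathcal L_\theta^*=\mathcal L_{90^\circ-\theta}$, and $\mathcal K^n:=\mathcal L_{45^\circ}$ is the second-order cone. For $w$ in the unit sphere $W$ of $\mathbb R^{n-1}$, define the orthonormal vectors
$$v_1(w):=(\sin\theta,-\cos\theta\,w),\qquad v_2(w):=(\cos\theta,\sin\theta\,w).$$
Given $x$, choose $w\in W$ with $x_2=\|x_2\|w$. The spectral factorization of $x$ [13] is $x=\lambda_1(x)u_x^{(1)}+\lambda_2(x)u_x^{(2)}$, where
$$\lambda_1(x):=x_1-\|x_2\|\cot\theta,\quad \lambda_2(x):=x_1+\|x_2\|\tan\theta,\quad u_x^{(1)}:=\sin\theta\,v_1(w),\quad u_x^{(2)}:=\cos\theta\,v_2(w).$$
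Let $J$ be an open interval. A function $f:J\to\mathbb R$ induces the map
$$f^{\mathcal L_\theta}(x):=f(\lambda_1(x))u_x^{(1)}+f(\lambda_2(x))u_x^{(2)}\tag{1}$$
on the open convex set $S:=\{x\mid\lambda_1(x),\lambda_2(x)\in J\}$. One calls $f$ *$\mathcal L_\theta$-monotone* if this map preserves the order defined by $\mathcal L_\theta$.

Write $f[s,t]:=(f(t)-f(s))/(t-s)$ and $f[t,t]:=f'(t)$. Zhou and Chen [14, Theorem 2.3] proved that a differentiable $f$ is $\mathcal L_\theta$-monotone if, for all $s\le t$ in $J$,
$$(\tan\theta-\cot\theta)\big(f'(s)-f'(t)\big)\ge0\tag{2}$$
and
$$\begin{bmatrix}f'(s)&f[s,t]\\ f[s,t]&f'(t)\end{bmatrix}\ \text{is positive semidefinite}.\tag{3}$$
Condition (2) says that $(\cos2\theta)f$ is convex. They also characterized the differentiable $\mathcal L_\theta$-monotone functions for $n=2$. In [14, Section 4] they asked for a necessary and sufficient condition in general, and for a nonsmooth version of their theorem.

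The case $\theta=45^\circ$ is well understood. Chen, Chen, Pan and Zhang [3] showed that, for $n\ge3$, a $C^1$ function is $\mathcal K^n$-monotone exactly when it is matrix monotone of order two; see also [10]. By Löwner's theorem [7] (see also [6, Theorem 1.1]), $f$ is matrix monotone of order two if and only if it is $C^1$ and satisfies (3). For other angles, the order of $\mathcal L_\theta$ has recently been used to study mean inequalities [1], but we know of no published answer to the two questions. In a related direction, Mostajeran and Sepulchre [9] extended the Löwner–Heinz inequality to orders given by affine-invariant cone fields.

We answer both questions as part of a wider problem. The cone $\mathcal L_\theta$ serves both to define the map (1) and to define the order. We keep the map and let the order come from any nonzero pointed closed convex cone $C$, with no symmetry assumed. For $n\ge3$ the results are as follows.

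- Theorem 2.1 characterizes all order-preserving pairs $(f,C)$. For non-affine $f$, the cone must satisfy an explicit inequality and (2) must hold. In (3), the geometric mean of $f'(s)$ and $f'(t)$ is replaced by a mean attached to $C$.
- Theorem 2.2 gives the criterion in closed form for every $C=\mathcal L_\alpha$. The case $\alpha=\theta$ answers the questions of [14].
- Theorem 3.1 gives the sharp Hölder exponent of $f'$ for every cone that admits a non-affine $f$.
- Theorem 3.2 shows that, among these cones, $\mathcal L_\theta$ has the smallest class of monotone functions and $\mathcal K^n$ has the largest.

The case $n=2$ behaves differently and is settled in Theorem 2.3.

We now fix notation. Put $\mathbf e:=(1,0,\dots,0)$ and $\kappa:=|\cos2\theta|$. An *order cone* is a pointed closed convex cone $C\ne\{0\}$ in $\mathbb R^n$, and $C^*$ is its dual. A matrix $M$ is *$C$-invariant* if $MC\subseteq C$. Such matrices form a closed convex cone that is closed under products. A matrix $M$ is *cross-positive* on $C$ [11] if
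$$g\in C,\quad \ell\in C^*,\quad\langle\ell,g\rangle=0\quad\Longrightarrow\quad\langle\ell,Mg\rangle\ge0.$$
For $w\in W$, set
$$G_w:=\begin{bmatrix}\kappa&\sin2\theta\,w^T\\ \sin2\theta\,w&-\kappa ww^T\end{bmatrix},\qquad Q_w:=\begin{bmatrix}0&0\\0&I-ww^T\end{bmatrix},$$
$$M_w(a,b,\tau):=\frac{a+b}2(I-Q_w)+\frac{b-a}2G_w+\tau Q_w.\tag{4}$$
For an order cone $C$ we use the following terms.

(a) $f$ is *$(\theta,C)$-monotone* on $J$ if $x,y\in S$ and $x-y\in C$ imply $f^{\mathcal L_\theta}(x)-f^{\mathcal L_\theta}(y)\in C$.

(b) $C$ is *admissible* if it has nonempty interior and every $G_w$ is cross-positive on $C$.

(c) For $n\ge3$, the *index* of an admissible cone is
$$k_C:=\sup\{k\in\mathbb R\mid G_w+kQ_w\text{ is cross-positive on }C\text{ for all }w\in W\}.$$

(d) For $n\ge3$, the *mean* of an admissible cone is defined for $0\le a\le b$ by
$$m_C(a,b)=m_C(b,a):=\sup\{\tau\mid M_w(a,b,\tau)\text{ is }C\text{-invariant for all }w\in W\}.$$

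These notions depend on $\theta$, and they are unchanged when $C$ is replaced by $-C$. If $f(t)=ct+d$, then $f^{\mathcal L_\theta}(x)=cx+d\mathbf e$. So an affine function is $(\theta,C)$-monotone exactly when it is nondecreasing, whatever the order cone.

## 2 Cone Monotonicity of $f$

We begin with lemmas that reduce the problem to smooth functions and then describe the possible cones.

**Lemma 2.1** *Let $C$ be an order cone with nonempty interior. A matrix $M$ is cross-positive on $C$ if and only if $\exp(rM)$ is $C$-invariant for all $r\ge0$.*

*Proof* This is a theorem of Schneider and Vidyasagar [11]. □

**Lemma 2.2** *Put $\theta':=90^\circ-\theta$ and $\check f(t):=-f(-t)$. Then $f$ is $(\theta,C)$-monotone on $J$ if and only if $\check f$ is $(\theta',C)$-monotone on $-J$.*

*Proof* With respect to $\mathcal L_{\theta'}$, the vector $-x$ has spectral values $-\lambda_2(x),-\lambda_1(x)$ and spectral vectors $u_x^{(2)},u_x^{(1)}$. Hence $\check f^{\mathcal L_{\theta'}}(-x)=-f^{\mathcal L_\theta}(x)$, which gives the claim. □

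The matrices $G_w$, $Q_w$, $M_w$, and therefore the notions (b)–(d), are the same for $\theta$ and $\theta'$. Moreover,
$$(\cos2\theta')\check f(t)=(\cos2\theta)f(-t),\qquad \check f[-t,-s]=f[s,t].$$
It thus suffices to prove our theorems for $\theta\le45^\circ$. **We assume $\theta\le45^\circ$ in Lemmas 2.3–2.8.**

Put $P_i(w):=v_i(w)v_i(w)^T$. Then $P_1(w)$, $P_2(w)$, $Q_w$ are mutually orthogonal projections with sum $I$, and
$$G_w=P_2(w)-P_1(w),\qquad M_w(a,b,\tau)=aP_1(w)+bP_2(w)+\tau Q_w.\tag{5}$$
Consequently,
$$\exp\big(r(G_w+kQ_w)\big)=M_w(e^{-r},e^r,e^{kr}),\tag{6}$$
$$\lim_{r\to\infty}e^{-r}\exp(rG_w)=P_2(w),\qquad \lim_{r\to\infty}e^{-r}\exp(-rG_w)=P_1(w).\tag{7}$$

**Lemma 2.3** *A $C^1$ function $f$ is $(\theta,C)$-monotone if and only if $M_w(f'(s),f'(t),f[s,t])$ is $C$-invariant for all $w\in W$ and all $s\le t$ in $J$. In that case $f'\ge0$.*

*Proof* We follow [14, Theorem 2.1]. By [2] (see also [14, (14)]), $f^{\mathcal L_\theta}$ is differentiable, and its Jacobian at $s\sin\theta\,v_1(w)+t\cos\theta\,v_2(w)$ is the stated matrix. These points exhaust $S$, and the Jacobian is continuous by (5).

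Necessity follows by differentiating in a direction belonging to $C$. Sufficiency follows from
$$f^{\mathcal L_\theta}(x)-f^{\mathcal L_\theta}(y)=\int_0^1\nabla f^{\mathcal L_\theta}\big(y+r(x-y)\big)(x-y)\,dr.$$
For $s=t$ the matrix is $f'(t)I$, so pointedness gives $f'(t)\ge0$. □

Regularization by convolution is a standard tool for monotone matrix functions [4]. To use it here, we must first show that $f$ is locally integrable. Fix an even smooth probability density $\omega$ supported in $[-1,1]$.

**Lemma 2.4** *Let $f$ be $(\theta,C)$-monotone on $J$.*

(a) *$f$ is locally of bounded variation.*

(b) *The smooth functions $f_\varepsilon(t):=\int\omega(r)f(t-\varepsilon r)\,dr$ are $(\theta,C)$-monotone on $\{t\mid[t-\varepsilon,t+\varepsilon]\subset J\}$. As $\varepsilon\downarrow0$, they converge pointwise to $\tilde f(t):=\frac12(f(t-)+f(t+))$.*

(c) *If $\tilde f$ is continuous on $J$, then $f=\tilde f$.*

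*Proof* (a) Choose $g\in C\setminus\{0\}$ and $i$ with $c:=\lambda_i(g)\ne0$. Given $t\in J$, take $\delta>0$ so small that
$$x(r):=(t-c\delta)\mathbf e+rg\in S\qquad(0\le r\le2\delta).$$
Then
$$\Phi(r):=f^{\mathcal L_\theta}(x(r))=\sum_{j=1}^2f\big(t-c\delta+r\lambda_j(g)\big)u_g^{(j)},$$
and $\langle\ell,\Phi(\cdot)\rangle$ is nondecreasing for every $\ell\in C^*$. Since $C$ is closed and pointed, $C^*-C^*=\mathbb R^n$. Write $u_g^{(i)}/\|u_g^{(i)}\|^2=\ell-\ell'$ with $\ell,\ell'\in C^*$. The spectral vectors are orthogonal, so
$$f\big(t+c(r-\delta)\big)=\langle\ell,\Phi(r)\rangle-\langle\ell',\Phi(r)\rangle.\tag{8}$$
Hence $f$ has bounded variation near $t$.

(b) Monotonicity follows from $f_\varepsilon^{\mathcal L_\theta}(x)=\int\omega(r)f^{\mathcal L_\theta}(x-\varepsilon r\mathbf e)\,dr$. Convergence follows from (a), since $\omega$ is even.

(c) The functions $f$ and $\tilde f$ agree off a countable set. If $\tilde f$ is continuous, the two one-sided limits of $f$ therefore agree at every point. Hence $\Phi(\delta-)=\Phi(\delta+)$. The two nondecreasing functions on the right of (8) are then continuous at $\delta$, and so $f$ is continuous at $t$. □

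**Lemma 2.5** *Let $n\ge3$ and let $C$ be an order cone.*

(a) *Let $\beta\in(0,90^\circ)$ and $v(w):=(\cos\beta,\sin\beta\,w)$. If $v(w)v(w)^T$ is $C$-invariant for every $w\in W$, then $\mathcal L_\beta\subseteq C\subseteq\mathcal L_\beta^*$ after a possible change of sign of $C$. In particular, $\beta\le45^\circ$.*

(b) *If $C$ is admissible, then every $P_2(w)$ is $C$-invariant, and $\mathcal L_\theta\subseteq C\subseteq\mathcal L_\theta^*$ after a possible change of sign.*

*Proof* (a) Fix $g\in C\setminus\{0\}$. As $n\ge3$, the set of $w$ with $\langle g,v(w)\rangle\ne0$ is dense in $W$. For such $w$, one of $\pm v(w)$ lies in $C$. Hence the closed sets $\{w\mid v(w)\in C\}$ and $\{w\mid -v(w)\in C\}$ cover $W$. They are disjoint by pointedness, and $W$ is connected.

After a change of sign, every $v(w)$ therefore lies in $C$, that is, $\mathcal L_\beta\subseteq C$. For any $h\in C$ we have $\langle h,v(w)\rangle v(w)\in C$. Pointedness gives $\langle h,v(w)\rangle\ge0$ for all $w$, so $h\in\mathcal L_\beta^*$.

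(b) Combine Lemma 2.1, (7) and part (a) with $\beta=\theta$. □

**Lemma 2.6** *Let $f$ be smooth and $(\theta,C)$-monotone, and suppose $f''(t_0)\ne0$.*

(a) *If $f''(t_0)>0$, every $P_2(w)$ is $C$-invariant. If $f''(t_0)<0$, every $P_1(w)$ is $C$-invariant.*

(b) *If $n\ge3$, then $C$ is admissible. If also $\theta<45^\circ$, then $f''(t_0)>0$.*

*Proof* (a) Since $f'\ge0$ and $f''(t_0)\ne0$, we have $f'(t_0)>0$. Normalize so that $f'(t_0)=1$, and let $\sigma$ be the sign of $f''(t_0)$. For small $h>0$, the matrix
$$M_w\big(f'(t_0-h),f'(t_0+h),f[t_0-h,t_0+h]\big)=I+hf''(t_0)G_w+O(h^2)$$
is $C$-invariant. Fix $r>0$, put $h=r/(j|f''(t_0)|)$, take the $j$th power, and let $j\to\infty$. This shows that $\exp(r\sigma G_w)$ is $C$-invariant. Now use (7).

(b) If $\sigma=-1$, Lemma 2.5(a) applies with $\beta=90^\circ-\theta$ and forces $\theta=45^\circ$. For this angle, $-G_w=G_{-w}$. So in all cases $\exp(rG_w)$ is $C$-invariant for every $w$ and every $r\ge0$. By (7) and Lemma 2.5(a), $C$ has nonempty interior. Lemma 2.1 shows that $C$ is admissible. □

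Next we treat circular cones. For $k,a,b\ge0$ and for $\alpha\in(0,90^\circ)$ with $\sin2\alpha\ge\sin2\theta$, put
$$\mu_k(a,b):=\frac{k|b-a|}2+\sqrt{ab+\frac{k^2(b-a)^2}4},\qquad k(\alpha):=\sqrt{1-\frac{\sin^22\theta}{\sin^22\alpha}}.$$
Then $k(\theta)=0$. Also $k(\alpha)\le\kappa$, with equality exactly for $\alpha=45^\circ$.

Linear maps preserving $\mathcal K^n$ were studied in [8]. The criterion with two square roots used below is known for positive maps on $2\times2$ matrices with diagonal symmetry; see [12] and compare [5]. We derive the form that we need.

**Lemma 2.7** *Let $n\ge3$. The cone $\mathcal L_\alpha$ is admissible if and only if $\sin2\alpha\ge\sin2\theta$. In that case, for $0\le a\le b$ and $w\in W$,*
$$M_w(a,b,\tau)\text{ is }\mathcal L_\alpha\text{-invariant}\iff|\tau|\le\mu_{k(\alpha)}(a,b).\tag{9}$$
*In particular, $m_{\mathcal L_\alpha}=\mu_{k(\alpha)}$.*

*Proof* The inequality $\sin2\alpha\ge\sin2\theta$ means $\theta\le\alpha\le90^\circ-\theta$. It is necessary by Lemma 2.5(b). Assume it, and put
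$$g_\pm:=(\cos\alpha,\pm\sin\alpha\,w),\qquad \ell_\pm:=(\sin\alpha,\pm\cos\alpha\,w).$$
The elements of $\mathcal L_\alpha$ and of $\mathcal L_\alpha^*$ are, respectively,
$$g=p_+g_++p_-g_-+2\sin\alpha\,z,\qquad \ell=q_+\ell_++q_-\ell_-+2\cos\alpha\,z',$$
where $p_\pm,q_\pm\ge0$ and $z,z'$ lie in the range of $Q_w$, with $\|z\|^2\le p_+p_-$ and $\|z'\|^2\le q_+q_-$.

Let $M:=M_w(a,b,\tau)$, $c:=(a+b)/2$, $d:=(b-a)/2$ and $A_{ij}:=\langle\ell_i,Mg_j\rangle$. From (4),
$$A_{\pm\pm}=c\sin2\alpha\pm d\sin2\theta,\qquad A_{\pm\mp}=d\sin(2\alpha\pm2\theta).$$
All four numbers are nonnegative. With $k=k(\alpha)$,
$$A_{++}A_{--}=(ab+k^2d^2)\sin^22\alpha,\qquad A_{+-}A_{-+}=k^2d^2\sin^22\alpha.$$

We have $\langle\ell,Mg\rangle=\sum_{i,j}A_{ij}q_ip_j+2\tau\sin2\alpha\,\langle z,z'\rangle$. Since $Q_w\ne0$, minimizing over $z,z'$ shows that $M$ is $\mathcal L_\alpha$-invariant exactly when
$$\sum_{i,j}A_{ij}q_ip_j\ge2|\tau|\sin2\alpha\sqrt{p_+p_-q_+q_-}\qquad\text{for all }p_\pm,q_\pm>0.$$
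After division by the square root, the left side becomes
$$A_{++}X+\frac{A_{--}}X+A_{+-}Y+\frac{A_{-+}}Y,\qquad X:=\sqrt{\frac{q_+p_+}{q_-p_-}},\quad Y:=\sqrt{\frac{q_+p_-}{q_-p_+}}.$$
The pair $(X,Y)$ ranges over all of $(0,\infty)^2$. So the infimum is
$$2\sqrt{A_{++}A_{--}}+2\sqrt{A_{+-}A_{-+}}=2\mu_k(a,b)\sin2\alpha,$$
which proves (9).

Finally, $\exp(rG_w)=M_w(e^{-r},e^r,1)$ is $\mathcal L_\alpha$-invariant for $r\ge0$ by (9). Hence $\mathcal L_\alpha$ is admissible. □

**Lemma 2.8** *Let $n\ge3$, let $C$ be admissible, and let $0\le a\le b$.*

(a) *For $\tau\ge a$, the matrices $M_w(a,b,\tau)$, $w\in W$, are all $C$-invariant if and only if $\tau\le m_C(a,b)$.*

(b) *We have $0\le k_C\le\kappa$, and*
$$a^{\frac{1-k_C}2}\,b^{\frac{1+k_C}2}\le m_C(a,b)\le\frac{1-k_C}2\,a+\frac{1+k_C}2\,b,\tag{10}$$
$$\sqrt{ab}\le m_C(a,b)\le\mu_\kappa(a,b).\tag{11}$$

(c) *If $C=\mathcal L_\alpha$, then $k_C=k(\alpha)$. In general, $k_C=\kappa$ if and only if $C=\pm\mathcal K^n$.*

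*Proof* By Lemma 2.5(b), we may assume $\mathcal L_\theta\subseteq C\subseteq\mathcal L_\theta^*$.

(a) Let $T$ be the set of $\tau$ for which all $M_w(a,b,\tau)$ are $C$-invariant. It is closed and convex. It contains $a$, because $M_w(a,b,a)=aI+(b-a)P_2(w)$. This proves (a).

(b) Let $R=\operatorname{diag}(1,U)$, where $U$ runs through the orthogonal group of $\mathbb R^{n-1}$. Consider $\bigcap_RRC$ and the closed convex hull of $\bigcup_RRC$. Both are rotation-invariant closed convex cones between $\mathcal L_\theta$ and $\mathcal L_\theta^*$. Their sections by $x_1=1$ are balls, so they are circular cones
$$\mathcal L_{\alpha_1}\subseteq C\subseteq\mathcal L_{\alpha_2},\qquad \theta\le\alpha_1\le\alpha_2\le90^\circ-\theta.$$
Let $\tau\in T$. Since $M_wR=RM_{U^Tw}$, the matrix $M_w(a,b,\tau)$ maps every $RC$ into itself. Hence it is $\mathcal L_{\alpha_i}$-invariant for $i=1,2$. By Lemma 2.7,
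$$m_C(a,b)\le\mu_{k(\alpha_i)}(a,b)\le\mu_\kappa(a,b),\qquad i=1,2.\tag{12}$$

The set of numbers $k$ in the definition of $k_C$ is closed and contains $0$. For any such $k$, Lemma 2.1, (6) and (12) give
$$e^{kr}\le m_C(e^{-r},e^r)\le\mu_\kappa(e^{-r},e^r)\qquad(r\ge0).$$
The right side is $1+\kappa r+O(r^2)$ as $r\downarrow0$, so $k\le\kappa$. Thus $k_C\in[0,\kappa]$ and the supremum is attained. Since $m_C$ is positively homogeneous, the lower bound in (10) follows for $a>0$. For $a=0$ it follows from $a\in T$ and $k_C<1$. This bound and (12) give (11).

For the upper bound in (10), take $\tau\in T$ and write
$$M_w(a,b,\tau)=cI+dG_w+(\tau-c)Q_w,\qquad c=\frac{a+b}2,\quad d=\frac{b-a}2.$$
A $C$-invariant matrix is cross-positive, and adding a multiple of $I$ does not affect cross-positivity. If $d>0$, it follows that $(\tau-c)/d\le k_C$, as required. If $d=0$, use (12).

(c) By (10), $m_C(e^{-r},e^r)=1+k_Cr+O(r^2)$ as $r\downarrow0$. Likewise $\mu_k(e^{-r},e^r)=1+kr+O(r^2)$. Hence $k_{\mathcal L_\alpha}=k(\alpha)$, and (12) gives $k_C\le k(\alpha_i)$ for $i=1,2$. If $k_C=\kappa$, then $\alpha_1=\alpha_2=45^\circ$, so $C=\mathcal K^n$. The converse holds because $k(45^\circ)=\kappa$. □

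The last lemma is an estimate that allows us to remove the regularization.

**Lemma 2.9** *Let $0\le k<1$, $\gamma:=(1-k)/(1+k)$ and $\rho>0$. Let $\varphi$ be smooth and nondecreasing on $[p-2\rho,q+2\rho]$, with $|\varphi|\le B$ and*
$$\varphi[s,t]\le\frac{1-k}2\varphi'(s)+\frac{1+k}2\varphi'(t)\qquad(s<t).\tag{13}$$
*If $k>0$, assume also that $\varphi$ is convex. Then, for $s,t\in[p,q]$,*
$$0\le\varphi'(s)\le2B/\rho,\qquad|\varphi'(t)-\varphi'(s)|\le2B\rho^{-1-\gamma}|t-s|^\gamma.$$

*Proof* *Case 1: $k>0$.* Convexity gives $\varphi'(s)\le\varphi[s,s+\rho]\le2B/\rho$. This also proves the second estimate when $|t-s|\ge\rho$.

Fix $s\in[p,q]$ and let $D(h):=\varphi(s+h)-\varphi(s)-h\varphi'(s)$ on $[0,2\rho]$. Then $D$ is convex and $0\le D\le2B$. Since $1+\gamma=2/(1+k)$, inequality (13) reads $hD'(h)\ge(1+\gamma)D(h)$. So $D(h)/h^{1+\gamma}$ is nondecreasing. For $0<h\le\rho$ we obtain
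$$0\le\varphi'(s+h)-\varphi'(s)=D'(h)\le\frac{D(2h)}h\le\frac{D(2\rho)}h\Big(\frac h\rho\Big)^{1+\gamma}\le2B\rho^{-1-\gamma}h^\gamma.$$

*Case 2: $k=0$.* By Taylor's formula,
$$0\le\tfrac12\big(\varphi'(t-h)+\varphi'(t+h)\big)-\varphi[t-h,t+h]=\tfrac13\varphi'''(t)h^2+O(h^4).$$
Thus $\varphi'$ is convex. Jensen's inequality gives $0\le\varphi'(s)\le\varphi[s-\rho,s+\rho]\le B/\rho$ on $[p-\rho,q+\rho]$. Convexity of $\varphi'$ then gives $|\varphi''|\le B/\rho^2$ on $[p,q]$. □

We can now prove the main result. From here on, $\theta\in(0,90^\circ)$ is arbitrary.

**Theorem 2.1** *Let $n\ge3$, let $C$ be an order cone, and let $f:J\to\mathbb R$ be any non-affine function. Then $f$ is $(\theta,C)$-monotone on $J$ if and only if the following three conditions hold.*

(a) *$C$ is admissible.*

(b) *$f$ is $C^1$, $f'\ge0$, and $(\cos2\theta)f$ is convex.*

(c) *$f[s,t]\le m_C\big(f'(s),f'(t)\big)$ for all $s<t$ in $J$.*

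*Proof* By Lemma 2.2 we may assume $\theta\le45^\circ$. We shall use the identity
$$M_w(a,b,\tau)=M_{-w}(b,a,\tau)\qquad\text{when }\theta=45^\circ.\tag{14}$$

"$\Leftarrow$" Let $s<t$, and put $a=f'(s)$, $b=f'(t)$, $\tau=f[s,t]$.

If $\theta<45^\circ$, convexity gives $0\le a\le\tau\le b$. Then every $M_w(a,b,\tau)$ is $C$-invariant by Lemma 2.8(a).

If $\theta=45^\circ$, then $C=\pm\mathcal K^n$ by Lemma 2.5(b), and $0\le\tau\le\sqrt{ab}$. The same conclusion follows from (9) and (14).

For $s=t$ the matrix is $f'(t)I$, which is also $C$-invariant. Lemma 2.3 shows that $f$ is $(\theta,C)$-monotone.

"$\Rightarrow$" Consider the functions $f_\varepsilon$ of Lemma 2.4. If all were affine, then $\tilde f$ would be affine, and so would $f$ by Lemma 2.4(c). Hence some $f_\varepsilon$ is not affine, and Lemma 2.6(b) gives (a).

By Lemmas 2.3 and 2.6(b), every $f_\varepsilon$ satisfies (b). Also, any $(\theta,C)$-monotone function that satisfies (b) satisfies (c). This follows from Lemma 2.3 and the definition of $m_C$, together with (14) when $\theta=45^\circ$. It therefore remains only to prove (b) for $f$.

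By (c) and (10), each $f_\varepsilon$ satisfies (13) with $k=k_C$. Indeed, if $\theta<45^\circ$, then $f_\varepsilon'(s)\le f_\varepsilon'(t)$ for $s<t$. If $\theta=45^\circ$, then $k_C=0$ and the order of the two derivatives is irrelevant.

Since $f$ is locally bounded, the $f_\varepsilon$ are uniformly bounded on each compact subinterval of $J$ for small $\varepsilon$. By Lemma 2.9, their derivatives are locally uniformly bounded and locally uniformly Hölder continuous with exponent
$$\gamma_C:=\frac{1-k_C}{1+k_C}.\tag{15}$$
By the Arzelà–Ascoli theorem, $f_\varepsilon$ and $f_\varepsilon'$ converge locally uniformly along some sequence $\varepsilon\downarrow0$. Hence $\tilde f$ satisfies (b), and $\tilde f'$ is locally $\gamma_C$-Hölder continuous. Lemma 2.4(c) gives $f=\tilde f$. □

**Theorem 2.2** *Let $n\ge3$ and $\alpha\in(0,90^\circ)$. A non-affine function $f:J\to\mathbb R$ is $(\theta,\mathcal L_\alpha)$-monotone if and only if $\sin2\alpha\ge\sin2\theta$, condition* (b) *of Theorem 2.1 holds, and for all $s<t$ in $J$,*
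$$f[s,t]^2\le f'(s)f'(t)+\sqrt{1-\frac{\sin^22\theta}{\sin^22\alpha}}\;f[s,t]\,\big|f'(t)-f'(s)\big|.\tag{16}$$

*Proof* The number $\mu_k(a,b)$ is the larger root of $\tau^2-k|b-a|\tau-ab$, and the other root is nonpositive. Since $f[s,t]\ge0$ under (b), the claim follows from Theorem 2.1 and Lemma 2.7. □

The choice $\alpha=\theta$ answers both questions of [14].

**Corollary 2.1** *Let $n\ge3$. For an arbitrary function $f:J\to\mathbb R$, the following are equivalent.*

(a) *$f$ is $\mathcal L_\theta$-monotone on $J$.*

(b) *$f$ is differentiable and satisfies* (2) *and* (3).

(c) *$f$ is matrix monotone of order two and $(\cos2\theta)f$ is convex.*

*Proof* The affine case is clear. Otherwise, Theorem 2.2 shows that (a) holds exactly when $f$ is $C^1$ and satisfies (2) and (3). By Löwner's theorem, quoted in Section 1, this is equivalent to (c). It implies (b), and (b) implies (a) by [14, Theorem 2.3]. □

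**Remark 2.1** Automatic regularity can fail for cones that are not pointed. Every additive $f:\mathbb R\to\mathbb R$, measurable or not, satisfies $f^{\mathcal L_\theta}(x+t\mathbf e)=f^{\mathcal L_\theta}(x)+f(t)\mathbf e$. It therefore preserves the relation defined by the line $\mathbb R\mathbf e$.

For $n=2$ the sphere $W$ is disconnected, and a second family of cones appears. Let $\Sigma$ be the rotation of $\mathbb R^2$ by $90^\circ$. Call $C$ *intermediate* if $C$ or $-C$ contains the smaller of $\mathcal L_\theta,\mathcal L_\theta^*$ and is contained in the larger.

**Theorem 2.3** *Let $n=2$, let $C$ be an order cone, and let $f:J\to\mathbb R$ be any non-affine function. Then $f$ is $(\theta,C)$-monotone if and only if $f$ is nondecreasing and one of the following holds.*

(a) *$\theta\ne45^\circ$, $(\cos2\theta)f$ is convex, and $C$ is intermediate.*

(b) *$\theta\ne45^\circ$, $(\cos2\theta)f$ is concave, and $\Sigma C$ is intermediate.*

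(c) *$\theta=45^\circ$, and $C$ is generated by one of the four vectors $(\pm1,\pm1)$ or by two orthogonal ones.*

*Proof* By Lemma 2.2, two cases suffice.

*Case 1: $\theta<45^\circ$.* We claim that $P_2(1)$ and $P_2(-1)$ are both $C$-invariant exactly when $C$ is intermediate. If $\mathcal L_\theta\subseteq C\subseteq\mathcal L_\theta^*$, then $v_2(\pm1)\in C\cap C^*$, which gives invariance.

Conversely, assume invariance. The vectors $v_2(\pm1)$ span $\mathbb R^2$, so some $v_2(w)$ lies in $C$ after a change of sign of $C$. Then $P_2(-w)v_2(w)=\cos2\theta\,v_2(-w)$ lies in $C$, and so $\mathcal L_\theta\subseteq C$. Pointedness gives $C\subseteq\mathcal L_\theta^*$ as in Lemma 2.5. This proves the claim.

Since $\Sigma P_1(w)\Sigma^T=P_2(w)$, both $P_1(\pm1)$ are $C$-invariant exactly when $\Sigma C$ is intermediate. The cones $C$ and $\Sigma C$ cannot both be intermediate, because $\pm\Sigma\mathbf e\notin\mathcal L_\theta^*$.

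Suppose $f$ is $(\theta,C)$-monotone. As before, some $f_\varepsilon$ is not affine. By Lemma 2.6(a), either $C$ is intermediate and all $f_\varepsilon$ are convex, or $\Sigma C$ is intermediate and all $f_\varepsilon$ are concave. The $f_\varepsilon$ are nondecreasing by Lemma 2.3. Their limit $\tilde f$ inherits these properties, so it is continuous and equals $f$.

Conversely, let $f$ be nondecreasing and assume (a) or (b). Then $f$ is continuous, and its regularizations have the same monotonicity and convexity properties. Under (a), the matrices in Lemma 2.3 have the form $aI+(b-a)P_2(w)$ with $0\le a\le b$. Under (b), they have the form $bI+(a-b)P_1(w)$ with $0\le b\le a$. These matrices are $C$-invariant, so each $f_\varepsilon$ is $(\theta,C)$-monotone. Now let $\varepsilon\downarrow0$.

*Case 2: $\theta=45^\circ$.* In the coordinates $y=(x_1+x_2,x_1-x_2)$, the map (1) is $y\mapsto(f(y_1),f(y_2))$ on $J^2$. For each $i$, the matrices $P_i(\pm1)$ are the two coordinate projections.

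If $f$ is $(\theta,C)$-monotone, apply Lemma 2.6(a) to a non-affine $f_\varepsilon$. It gives $C=C_1\times C_2$, where each $C_j$ is $\{0\}$ or a half-line. These are the cones listed in (c). For such a cone, the map preserves the order exactly when $f$ is nondecreasing. □

For $C=\mathcal L_\theta$, this removes the differentiability assumption from [14, Theorem 2.4]. The subcase $\theta=45^\circ$, $C=\mathcal K^2$ is contained in [14, Theorem 3.5].

## 3 Regularity of $f$ and Comparison of Orders

Theorem 2.1 shows that order preservation forces $f$ to be $C^1$ when $n\ge3$. We now find the exact degree of smoothness for each admissible cone, and then compare the classes of functions that belong to different cones.

**Theorem 3.1** *Let $n\ge3$, let $C$ be admissible, and define $\gamma_C$ by* (15).

(a) *The derivative of every $(\theta,C)$-monotone function is locally Hölder continuous with exponent $\gamma_C$.*

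(b) *On some open interval containing $0$, there is a $(\theta,C)$-monotone function whose derivative satisfies no Hölder condition at $0$ with an exponent larger than $\gamma_C$.*

(c) *We have $\gamma_{\mathcal L_\theta}=1$ and $\gamma_C\ge\min\{\tan^2\theta,\cot^2\theta\}$. Equality holds in the latter if and only if $C=\pm\mathcal K^n$.*

*Proof* We may assume $\theta\le45^\circ$. Part (a) is trivial for affine functions, and for the others it was obtained in the proof of Theorem 2.1. Part (c) follows from Lemma 2.8, since $(1-\kappa)/(1+\kappa)=\tan^2\theta$.

For (b), write $\gamma=\gamma_C$ and $t_+=\max\{t,0\}$. On $(-\infty,1)$, let
$$f(t):=t\,(1-t_+^\gamma)^{-1/\gamma},\qquad\text{so that}\qquad f'(t)=(1-t_+^\gamma)^{-1-1/\gamma}.$$
This function is $C^1$, increasing and convex. As $t\downarrow0$, we have $f'(t)-f'(0)\sim(1+1/\gamma)t^\gamma$. It remains to check condition (c) of Theorem 2.1.

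We claim that, for $s<t$ and $0\le r\le1$,
$$\big((1-r)s+rt\big)_+^\gamma\le(1-r^\gamma)s_+^\gamma+r^\gamma t_+^\gamma.\tag{17}$$
This is trivial for $t\le0$. For $t>0$, replacing $s$ by $s_+$ can only increase the left side, so assume $s\ge0$. Put $y=s^\gamma\in[0,t^\gamma]$. The left side equals $((1-r)y^{1/\gamma}+rt)^\gamma$, which is convex in $y$ by Minkowski's inequality. The right side is affine in $y$. The two sides agree at $y=0$ and at $y=t^\gamma$, which proves (17).

For $s<t<1$, put $A:=1-s_+^\gamma$ and $B:=1-t_+^\gamma$, so that $A\ge B>0$. By (17),
$$f[s,t]=\int_0^1f'\big((1-r)s+rt\big)\,dr\le\int_0^1\big(A-(A-B)r^\gamma\big)^{-1-1/\gamma}dr=A^{-1}B^{-1/\gamma}.$$
The last step uses the antiderivative $A^{-1}r\,(A-(A-B)r^\gamma)^{-1/\gamma}$. Finally, by (10),
$$A^{-1}B^{-1/\gamma}=f'(s)^{\frac{1-k_C}2}f'(t)^{\frac{1+k_C}2}\le m_C\big(f'(s),f'(t)\big).\qquad\square$$

In particular, for $n\ge3$ the admissible cones are exactly the order cones that admit a non-affine $(\theta,C)$-monotone function on some interval. The cones $\mathcal K^n$ and $\mathcal L_\theta$ are extremal among them.

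**Theorem 3.2** *Let $n\ge3$ and let $f:J\to\mathbb R$ be arbitrary.*

(a) *$f$ is $(\theta,C)$-monotone for some order cone $C$ if and only if it is $(\theta,\mathcal K^n)$-monotone. This holds exactly when $f$ satisfies condition* (b) *of Theorem 2.1 and*
$$f[s,t]^2\le f'(s)f'(t)+\cos2\theta\;f[s,t]\big(f'(t)-f'(s)\big)\qquad(s<t\text{ in }J).$$

(b) *$f$ is $(\theta,C)$-monotone for every admissible cone $C$ if and only if it is $\mathcal L_\theta$-monotone.*

(c) *If $\theta=45^\circ$ and $f$ is non-affine and $(\theta,C)$-monotone for an order cone $C$, then $C=\pm\mathcal K^n$.*

*Proof* For affine $f$, parts (a) and (b) are clear. By Lemma 2.7, the cones $\mathcal L_\theta$ and $\mathcal K^n$ are admissible, with means $\sqrt{ab}$ and $\mu_\kappa(a,b)$. So (11) says that
$$m_{\mathcal L_\theta}\le m_C\le m_{\mathcal K^n}$$
for every admissible $C$. Parts (a) and (b) now follow from Theorems 2.1 and 2.2. Part (c) follows from Theorem 2.1 and Lemma 2.5(b). □

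For every $\theta\ne45^\circ$, Theorem 3.1 provides a function that belongs to the class in (a) but not to the class in (b). For $\theta\le30^\circ$, the square function already does so.

**Example 3.1** Let $n\ge3$, $f(t)=t^2$ and $J=(0,\infty)$.

Convexity of $(\cos2\theta)f$ requires $\theta\le45^\circ$. Inequality (16) reduces to $t-s\le2k(\alpha)(s+t)$ for all $0<s<t$, that is, to $k(\alpha)\ge1/2$. Hence $f$ is $(\theta,\mathcal L_\alpha)$-monotone if and only if
$$\theta<45^\circ\quad\text{and}\quad\sin2\theta\le\tfrac{\sqrt3}2\sin2\alpha.$$
So $f$ is never $\mathcal L_\theta$-monotone. By Theorem 3.2(a), it is $(\theta,C)$-monotone for some order cone $C$ exactly when $\theta\le30^\circ$.

The next example shows that admissible cones need not be circular. It also attains the upper bound in (10), while $\mathcal L_\theta$ attains the lower bound.

**Example 3.2** Let $n=3$, and let $w_1,w_2,w_3\in W$ make mutual angles of $120^\circ$. Let $C$ be the orthant generated by the orthonormal vectors $g_i:=(1,\sqrt2\,w_i)/\sqrt3$.

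Cross-positivity on $C$ means that the off-diagonal entries in the basis $(g_i)$ are nonnegative. By symmetry, it suffices to examine one such entry as $w$ varies. Put $z_i:=\sqrt2\langle w_i,w\rangle$, so that $\sum z_i=0$ and $\sum z_i^2=3$. Then $z:=z_1+z_2$ ranges over $[-\sqrt2,\sqrt2]$, and $z_1z_2=z^2-3/2$. Therefore
$$3\langle g_1,(G_w+kQ_w)g_2\rangle=\kappa\big(\tfrac52-z^2\big)+z\sin2\theta+k\big(\tfrac12-z^2\big).$$
For $k\ge0$, the minimum occurs at $z=-\sqrt2$ and equals $\frac12(\kappa-2\sqrt2\sin2\theta-3k)$. Hence $C$ is admissible exactly when $\sin2\theta\le1/3$, and then
$$k_C=\tfrac13\big(\kappa-2\sqrt2\sin2\theta\big).$$

In this case, let $\tau$ be the upper bound in (10). Then
$$M_w(a,b,\tau)=\frac{a+b}2I+\frac{b-a}2(G_w+k_CQ_w)$$
has nonnegative off-diagonal entries in the basis $(g_i)$. Its eigenvalues $a,b,\tau$ are nonnegative, so its diagonal entries are nonnegative too. Thus $m_C(a,b)=\tau$.

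For instance, suppose $\theta<45^\circ$ and $\sin2\theta\le1/3$. Then $f(t)=e^t$ is $(\theta,C)$-monotone on all of $\mathbb R$, because $f[s,t]\le\frac12(f'(s)+f'(t))$.

## 4 Conclusions

For $n\ge3$, the sufficient conditions (2) and (3) of Zhou and Chen characterize $\mathcal L_\theta$-monotonicity, and every $\mathcal L_\theta$-monotone function has a locally Lipschitz derivative. This is the most restrictive case of a criterion that covers all order cones. The convexity condition (2) is the same for every cone. The cone determines the mean that bounds the divided differences of $f$, and through this mean it determines the smoothness of $f$.

The angle also decides how many orders can be preserved when $n\ge3$. At $\theta=45^\circ$, only $\pm\mathcal K^n$ admit non-affine monotone functions. At every other angle a continuum of cones does, and $\mathcal K^n$ has the largest class.

For a general admissible cone, $m_C$ and $k_C$ are defined by extremal problems. We have solved these in closed form for the cones $\mathcal L_\alpha$ and for one orthant. It would be useful to compute them for other cones that occur in optimization, such as the admissible $p$-order cones.
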